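# How Fast Can Diffusion Models Memorize? A Speed Limit for Smooth Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments, a diffusion model of width $W$ starts to copy its $n$ training samples after a training time proportional to $n/W$. We prove a lower bound of this form, up to logarithms, for the generated samples of deep networks in which every layer is trained. The network is smooth, has fixed depth, and may contain convolutions, normalization and attention. It is in the maximal-update scaling, with Gaussian initialization, bounded inputs and layers of bounded spectral norm. Training uses SGD, momentum, or Adam with a bounded ratio of step size to stabilizing constant. Any batch size and any fixed step size are allowed. Gradients carry a Gaussian perturbation, which may be inverse-polynomially small. Suppose that a blind guess copies a given sample with probability at most $e^{-h}$. Then, with high probability, at most $\tilde O(W\tau/h)$ samples can be recovered after $\tau$ steps, by the sampler or by any other given procedure that reads the final weights. Recovering half of the training set therefore takes $\tilde\Omega(nh/W)$ steps, although the network can have order $W^2$ weights. A label-conditional model attains this rate on $d$-dimensional Gaussian data when $W$ divides $d$ and $nd\le W^2$. The bound follows from an inequality for general smooth losses, which limits how fast training can concentrate the law of the weights, even when the updates are not injective.

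## 1 Introduction

A diffusion model that minimizes its training loss exactly learns the empirical score and reproduces its training set [3]. Bonnaire, Urfin, Biroli and Mézard [1] found that this happens late. Their U-Nets produce good samples after a time $\tau_{\rm gen}$ that does not depend on the number $n$ of samples. Copies appear only after a time $\tau_{\rm mem}\propto n/W$, where $W$ is the channel width. The growth with $n$ persists under full-batch training, so it cannot be explained by counting how often each sample is seen. Favero, Sclocchi and Wyart [2] observed the same growth in image and language models. It is now a leading explanation of why large diffusion models rarely copy [4].

The theory accompanying these experiments leaves two gaps. First, it treats models with frozen features, whose training is a linear equation. Second, it describes the loss, whereas memorization is a property of the generated samples, and the two can behave very differently [6]. This work closes both gaps for the half of the law that guarantees novelty, namely the lower bound on $\tau_{\rm mem}$.

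**Contributions and theoretical picture.** At initialization the weights are random. To store a sample in them, training has to remove part of this randomness. We show that one gradient step can remove only a limited amount $\Gamma$, measured in nats, however many samples enter the gradient. If identifying one sample takes $h$ nats, at most about $\Gamma\tau/h$ samples can be stored in $\tau$ steps.

- Theorem 2.1 bounds $\Gamma$ for smooth losses and Lipschitz optimizers with fading memory. The bound involves the size of the gradients and of the curvature in a region containing the trajectory. The number of parameters and the gradient noise appear only through logarithms.
- Theorem 2.2 turns this into bounds on the number of recoverable samples, the memorized fraction and the generalization loss.
- Theorem 3.1 shows that $\Gamma=\tilde O(W)$ for smooth networks of fixed depth with spectrally bounded layers. For spectrally normalized layers, no assumption on the trajectory is needed.
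- Theorem 3.2 gives a label-conditional network in this class that attains the bound up to logarithms.

The main difficulty is *folding*. With large steps or with momentum, many initializations can reach the same final weights, so the Jacobian of training no longer measures the loss of randomness. We show that a short random projection of each gradient, together with a few local coordinates, is enough to tell these initializations apart.

**Related works.**

- The timescales of score learning have been studied for random features [1, 5] and for kernels [2, 6, 7]. In the kernel setting of [6], the loss overfits in polynomial time, while the empirical score is reached only in super-polynomial time. A specific feature-learning model is analyzed in [8].
- The idea of following the density of a random initialization along gradient descent appears in Duvenaud, Maclaurin and Adams [9]. Clerico, Farghly, Deligiannidis, Guedj and Doucet [10] turned it into generalization bounds, and theirs is the closest earlier result. Their gradient descent bound requires a step below half the inverse smoothness, which excludes folding. Their momentum bound contains a term $p\log(1/\beta)$ per step, for $p$ parameters and momentum $\beta$. Theorem 2.1 removes both restrictions at the price of a small gradient noise. The role of folding in entropy production goes back to Ruelle [11].
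- The information bound of [12] for noisy iterations is at least of order $p$ per step at the noise levels considered here. Virtual perturbations [13], compression [14] and score stability [15] control the loss, but not what can be extracted from the exact weights.
- Theorem 2.1 is a form of approximate max-information bound [16]. The passage from such a bound to reconstruction is in the spirit of [17]. Our reference measure is Shtarkov's normalized maximum likelihood, whose relation to Gaussian width is developed in [18, 19].

**Setting: score learning and copies.** The samples $x^1,\dots,x^n\in\mathbb R^d$ are independent. They may have captions or labels, which we regard as fixed. Let $x^\nu_t=e^{-t}x^\nu+\sqrt{\Delta_t}\,\xi$, with $\Delta_t=1-e^{-2t}$ and $\xi\sim\mathcal N(0,I_d)$. At step $j$, a batch $\mathcal B_j$ of triples $(\nu,t,\xi)$ defines the loss

$$
L_j(\theta)=\frac1{|\mathcal B_j|}\sum_{(\nu,t,\xi)\in\mathcal B_j}\frac1d\big\|\sqrt{\Delta_t}\,s_\theta(x^\nu_t,t)+\xi\big\|^2,\qquad\theta\in\mathbb R^p .
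$$

The squared error for predicting the clean sample may be used instead. Training is the recursion

$$
\theta_0\sim\mathcal N(0,\sigma_0^2I_p),\qquad g_j=\nabla L_j(\theta_j)+\sigma\zeta_j,\qquad\theta_{j+1}=\theta_j-\Psi_j(g_0,\dots,g_j).\tag{1}
$$

The $\zeta_j$ are standard Gaussian vectors, and $\sigma>0$ plays the role of a numerical precision. The initialization, the $\zeta_j$ and the pair (data, batches) are independent.

Fix a measurable relation "$y$ is a copy of $x$" and a number $h>0$ such that

$$
\mathbb P(y\text{ is a copy of }x^\nu)\le e^{-h}\quad\text{for every fixed }y\text{ and }\nu.\tag{2}
$$

For $\mathcal N(0,I_d)$ data, the relation $\|y-x\|\le\frac34\sqrt d$ satisfies (2) with $h=d/15$, by Anderson's inequality and the $\chi^2$ tail bound. This covers the nearest-neighbor criterion used in [1]. Indeed, a point three times closer to one sample than to all others lies within half a pairwise distance of that sample. When $\log n=o(d)$, all pairwise distances are below $\frac32\sqrt d$ with high probability.

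A *generator* is any Markov kernel $\theta\mapsto Q_\theta$. It may use the captions, but has no access to the data or to the training run except through $\theta$. Examples are the reverse SDE, DDIM, guided sampling, and attacks that inspect the weights. Let $q_\nu$ be the probability that $Q_{\theta_\tau}$ outputs a copy of $x^\nu$. We call $x^\nu$ *recoverable* if $q_\nu\ge ne^{-h/2}$, and write $N_\tau$ for the number of recoverable samples. When $h\gg\log n$, this includes samples that are generated only exponentially rarely.

## 2 A speed limit on memorization during training

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Euclidean, operator and nuclear norms. The Gaussian width of $S\subset\mathbb R^p$ is $w(S)=\mathbb E\sup_{v\in S}\langle Z,v\rangle$, where $Z\sim\mathcal N(0,I_p)$. In this section $C$ is an absolute constant.

**Assumptions on the optimizer.** The maps $\Psi_j$ are fixed and $C^1$. For some $\eta>0$ and $\beta\in[0,1)$,

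$$
\|\partial\Psi_j/\partial g_i\|_{\rm op}\le\eta\,\beta^{\,j-i}\qquad(i\le j).\tag{3}
$$

We set $\kappa=\eta/(1-\beta)^2$. SGD and heavy-ball momentum satisfy (3) for any schedule of step sizes bounded by $\eta$. So does Adam when $\beta_1^2<\beta_2$, with $\beta=\sqrt{\beta_2}$ and $\eta$ proportional to the ratio of its step size to its stabilizing constant (Sect. A.6). We impose no relation between $\eta$ and the curvature.

**Assumptions on the loss.** Fix numbers $G,T,F,M>0$ and a set $\mathcal G\subset\mathbb R^p$ with $0\in\mathcal G$ and $w(\mathcal G)\le G$. None of these depends on the data. A Borel set $\mathcal R$ is *regular* for a $C^2$ loss $L$ if every $\theta\in\mathcal R$ satisfies:

- **(A1)** $\nabla L(\theta)\in\mathcal G$.
- **(A2)** $\|\nabla^2L(\theta)\|_*\le T$.
- **(A3)** For all $\rho>0$, the set $S_\rho(\theta)=\{\nabla L(\theta')-\nabla L(\theta):\theta'\in\mathcal R,\ \|\theta'-\theta\|\le\rho\}$ has width at most $F\rho$.
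- **(A4)** On the closed unit ball around $\theta$, the Hessian is $M$-Lipschitz in nuclear norm.

For a convex quadratic loss, one can take $T$ to be the trace of the Hessian and $F$ its Frobenius norm. In general, (A3) follows from a pointwise bound on the sensitivity of the gradient to random weight perturbations (Proposition A.4).

Choose, measurably, a regular set $\mathcal R_j$ for each $L_j$. It may be empty. Let

$$
\Omega=\{\theta_j\in\mathcal R_j\text{ for all }j<\tau\}.
$$

Fix $\delta\in(0,1)$, and let $\Lambda\ge2$ be such that $p,\tau,G,T,F,M,\kappa,\kappa^{-1},\sigma_0^{-1},\sigma^{-1},\delta^{-1}$ are all at most $e^\Lambda$.

**Theorem 2.1 (Speed limit).** *Consider the run (1) with an optimizer satisfying (3), and let*

$$
\Gamma=\frac{2\kappa G}{\sigma_0}+C\,(1+\kappa T+\kappa^2F^2)\,\Lambda^2 .
$$

*There is a probability measure $\pi_\tau$ on $\mathbb R^p$, which does not depend on the losses, such that for every sequence of $C^2$ losses with regular sets and every Borel set $A$,*

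$$
\mathbb P(\Omega,\ \theta_\tau\in A\mid L_0,\dots,L_{\tau-1})\le e^{\Gamma\tau}\,\pi_\tau(A)+\delta .
$$

Thus $\tau$ steps of training can make a property of the weights at most $e^{\Gamma\tau}$ times more likely than it is without data, up to the error $\delta$. Neither $n$ nor the batch size appears in $\Gamma$. Let $f_{\rm mem}$ be the probability that the generator outputs a copy of some training sample.

**Theorem 2.2 (Memorization and overfitting).** *In the setting of Theorem 2.1, assume (2) and fix a generator.*

*(a) On $\Omega$, except on an event of probability at most $2\delta$,*

$$
N_\tau\le\frac{4\Gamma\tau}{h}\qquad\text{and}\qquad f_{\rm mem}\le\frac{4\Gamma\tau}{h}\max_\nu q_\nu+n^2e^{-h/2}.
$$

*(b) Let $\mathcal L_{\rm train}(\theta)=\frac1n\sum_\nu\ell_\nu(\theta,x^\nu)$, and let $\mathcal L_{\rm test}(\theta)$ be its expectation over fresh data. Let $\mathcal V$ be a fixed Borel set of weights at which each $\ell_\nu(\theta,x^\nu)$ is sub-Gaussian with variance proxy $v^2$. On $\Omega\cap\{\theta_\tau\in\mathcal V\}$, except on an event of probability at most $2\delta$,*

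$$
|\mathcal L_{\rm test}(\theta_\tau)-\mathcal L_{\rm train}(\theta_\tau)|\le2v\sqrt{\Gamma\tau/n}.
$$

The proofs are in the Supplementary Material, Sect. A.

**Memorization.** Define $\tau_{\rm mem}$ as the first $\tau$ at which, with probability at least $1/2$, the event $\Omega$ holds and $N_\tau\ge n/2$. Taking $\delta=1/5$ and evaluating $\Gamma$ at this $\tau$ gives

$$
\tau_{\rm mem}\ge\frac{nh}{8\Gamma}.\tag{4}
$$

If no sample is generated with probability above $K/n$, then $f_{\rm mem}\le(4K\Gamma/h)\,\tau/n+n^2e^{-h/2}$. The factor $\max_\nu q_\nu$ accounts for collapse: a model that always outputs $x^1$ has $f_{\rm mem}=1$ but stores a single sample.

For comparison, the random features loss of [1] has a Hessian trace $T\asymp\Delta_t$. The balance $\eta T\tau\asymp nd$ then reads $\eta\tau/d^2\asymp(n/d)/\Delta_t$. This is the timescale that [1] obtains from the spectrum of the feature covariance.

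**Generalization.** Up to logarithms, the bound in (b) depends on $\tau$ and $n$ only through $\tau/n$, the variable that collapses the loss curves in [1]. Any training loss reached while $\tau\ll n/(v^2\Gamma)$ is matched by the test loss.

**The noise cannot be zero.** Take $p=1$ and $L_0(\theta)=\frac1{2n}\sum_\nu(\theta-\varphi(x^\nu))^2$. Let $\varphi$ take rationally independent values in $[0,1]$ on the cells of a fine countable partition. One exact step with $\eta=1$ gives $\theta_1=\frac1n\sum_\nu\varphi(x^\nu)$, which determines the cells of all $n$ samples.

## 3 Training dynamics of deep networks

**Setting.** A network, together with its loss on one example, is a directed acyclic graph with at most $D$ nodes. Each node holds an array $z$ indexed by any number of positions and by at most $W$ channels. Its norm $|z|$ is the maximum over positions of the root mean square over channels. Let $U$ be the total number of entries in all nodes.

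The source nodes are the inputs: the noisy sample, the target, time and caption embeddings, and constants. The last node is the scalar loss. Every node other than a source is of one of three types.

1. A *linear layer* maps $y$ to $z=\sqrt{W_{\rm out}/W_{\rm in}}\;\psi(\Theta_l)\,y$ at each position. The matrix $\Theta_l\in\mathbb R^{W_{\rm out}\times W_{\rm in}}$ is trained. Either $\psi(\Theta)=\Theta$, or $\psi$ is the smooth spectral normalization $\psi(\Theta)=\Theta(I+\Theta^{\mathsf T}\Theta/R_0^2)^{-1/2}$ with $R_0\ge1$.
2. An *activation* applies entrywise a $C^3$ function $\phi$ with $|\phi(0)|,|\phi'|,|\phi''|,|\phi'''|\le D$.
3. A *fixed operation* is a $C^3$ map of earlier nodes. Its value and first three derivatives, measured in $|\cdot|$, are at most $D(1+r)^D$ when its arguments have norm at most $r$.

Type 3 includes shifts, average pooling, upsampling, sums, concatenation and the mean squared error. It includes layer and group normalization, with a fixed number of groups and a fixed positive stabilizer. It also includes softmax attention with a fixed number of heads and logits divided by the head width, because softmax has dimension-free derivatives as a map from $\ell_\infty$ to $\ell_1$. A convolution is a sum of linear layers applied to shifts, and a bias is a linear layer applied to a constant. The class therefore contains U-Nets and transformers built from these parts, with SiLU or GELU activations.

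The parameter is $\theta=(\Theta_l)_l$, initialized with $\sigma_0^2=1/W$. With step sizes of order one, this is the maximal-update scaling for feature learning, in its spectral form [20].

**Assumptions.** Fix $R\ge1$, with $R\ge R_0$ if normalization is used. In this section $\Omega$ is the event that, at every step $j<\tau$, all inputs in the batch have norm at most $R$ and all layers satisfy $\|\psi(\Theta_l)\|_{\rm op}\le R$.

The condition on the layers is automatic under spectral normalization. For bounded embeddings, data with bounded or standard Gaussian entries, and batch size $B$, the condition on the inputs holds with probability $1-\delta$ for some $R=O(\sqrt{\log(2dB\tau/\delta)})$.

**Theorem 3.1 (Deep networks).** *Train such a network by (1), with any batch size and any optimizer satisfying (3). Let $\Lambda\ge2$ be such that $U,W,\tau,\kappa,\kappa^{-1},\sigma^{-1},\delta^{-1}\le e^\Lambda$. Then the conclusions of Theorems 2.1 and 2.2 hold with*

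$$
\Gamma=(2R)^{C_D}\,\big[1+(\kappa+\kappa^2)W\big]\,\Lambda^3,
$$

*where $C_D$ depends only on $D$. In particular, under (2) and for fixed $D$, $R$ and $\kappa$, we have $N_\tau=O(W\tau\Lambda^3/h)$ on $\Omega$, except with probability $2\delta$. Hence $\tau_{\rm mem}$ is at least of order $nh/(W\Lambda^3)$.*

The network can have order $W^2$ weights. In the range $W\ll nh\ll W^2$, counting parameters does not rule out memorization, yet training delays it by a number of steps that grows linearly in $n$, up to logarithms. This is the regime called dynamical regularization in [1]. The number of pixels enters $\Gamma$ only through logarithms.

The dependence on $n$, $d$, $W$ and the step size is attained.

**Theorem 3.2 (Sharpness).** *Let $x^\nu\sim\mathcal N(0,I_d)$, each with its own label. Suppose that $W$ divides $d$, that $nd\le W^2$, that $1/W\le\eta\le1/2$, and that $\sigma\le1/(4W)$. There is a one-layer network in the class for which full-batch gradient descent has the following property at step*

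$$
\tau=\lceil nd/(\eta W)\rceil .
$$

*With probability tending to one as $W\to\infty$, the event $\Omega$ holds with $R=5$, and for every label $\nu$ the reverse process ends within $\frac14\sqrt d$ of $x^\nu$.*

Take $h=d/15$, fix $D$ large enough and $R=5$, and let $U$ and $1/\sigma$ be polynomial in $W$. For the parameters of Theorem 3.2, the smallest memorization time in the class is then $nd/(\eta W)$, up to a factor $O(\log^3W)$. Unique labels are also known to promote memorization in experiments [21]. Both theorems are proved in Sect. B.

## 4 Conclusions

For smooth networks with spectrally bounded layers, the delay of memorization with the size of the training set does not depend on frozen features, small steps or a particular sampler. It follows from a limit on how fast gradient steps can overwrite a random initialization. In the maximal-update scaling this limit is $\tilde O(W)$ nats per step, which gives a lower bound of the same form $n/W$ as the law measured in [1].

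**Limitations and future works.**

- We prove a lower bound on $\tau_{\rm mem}$. We do not show that a U-Net memorizes at that time, and we do not bound $\tau_{\rm gen}$. The matching example is linear and label-conditional.
- The results concern scaling. The constants grow quickly with depth, and Theorem 3.1 improves on parameter counting only while $\Gamma\tau\ll W^2$. It does not predict the numerical values in [1]. For Adam with a very small stabilizing constant, the bound is weak.
- Theorem 3.1 does not cover ReLU activations or trainable per-channel gains.
- The generator sees one checkpoint and does not know $\theta_0$. Weight averaging and fine-tuning from public weights are not covered.
- We bound the number of recoverable samples. A particular sample may still be memorized early.

---

# Supplementary Material

Sect. A proves the results of Sect. 2, and Sect. B those of Sect. 3.

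## A Proofs of the general results

### A.1 Notations and tools

Set

$$
\gamma=1-\beta,\qquad\epsilon=\frac1{4\kappa}=\frac{\gamma^2}{4\eta},\qquad\delta'=\frac\delta{2\tau},\qquad a=\min\Big\{\frac{\delta\sigma}{\sqrt\tau},\ \frac{\sigma_0}{\kappa\sqrt p}\Big\}.
$$

The numbers $\epsilon,\epsilon^{-1},a^{-1}$ and $1/\delta'$ are at most $e^{C\Lambda}$. If $0,v\in S$, then $w(S)\ge\mathbb E\max(0,\langle Z,v\rangle)\ge\|v\|/3$. In particular, gradients have norm at most $3G$ on a regular set.

We use three published inequalities.

- **Matrix deviation** [22]. Let $S\ni0$ be bounded, and let $P\in\mathbb R^{m\times p}$ have independent $\mathcal N(0,1/m)$ entries. For $z\ge1$, with probability at least $1-2e^{-z^2}$,
$$\sup_{v\in S}\big|\|Pv\|-\|v\|\big|\le Cz\,w(S)/\sqrt m.$$
Here we have bounded the radius of $S$ by $3w(S)$.
- **Sudakov–Fernique** [23]. If centered Gaussian processes satisfy $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
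- **Vitale** [18]. For bounded $S$, we have $\mathbb E\exp\sup_{v\in S}\big(\langle Z,v\rangle-\|v\|^2/2\big)\le e^{w(S)}$.

### A.2 Unfolding the gradient

The first lemma splits a regular set into classes. On each class, the gradient is close to a map with a small Lipschitz constant. A class is in general disconnected.

**Lemma A.1.** *Let $\mathcal R$ be regular for $L$, let $u=\nabla L$, and let $\mu$ be a probability measure on $\mathbb R^p$. There are disjoint Borel sets $\mathcal C_1,\dots,\mathcal C_K\subset\mathcal R$ and maps $v_k$, each $C^1$ on an open set containing $\mathcal C_k$, such that:*

*(i) $\mu(\mathcal R\setminus\bigcup_k\mathcal C_k)\le\delta'$;*

*(ii) on $\mathcal C_k$, we have $\|v_k-u\|\le a$, $\|\mathrm dv_k\|_{\rm op}\le\epsilon$ and $\|\mathrm dv_k\|_*\le T+\epsilon$;*

*(iii) $\|v_k(\theta)-v_k(\theta')\|\le\epsilon\|\theta-\theta'\|$ for all $\theta,\theta'\in\mathcal C_k$;*

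*(iv) $\log K\le C(1+T/\epsilon+F^2/\epsilon^2)\Lambda^2$.*

*Proof.* **A grid.** Take a uniformly shifted grid of cubes of side $\ell$, where $\ell\sqrt p=\min\{1,\epsilon/(4M)\}$. Put $r=\ell\delta'/(6p)$. A fixed point lies within distance $r$ of the boundary of its cube with probability at most $2pr/\ell=\delta'/3$.

Consider a cube that meets $\mathcal R$. Let $c$ be its center and $H_c=\nabla^2L(c)$. By (A4), $\|\nabla^2L-H_c\|_*\le\epsilon/4$ on the cube, and so $\|H_c\|_*\le T+\epsilon/4$. Let $(\lambda_i,e_i)_{i\le q}$ be the orthonormal eigenpairs of $H_c$ with $|\lambda_i|>\epsilon/2$. Their number satisfies $q\le q_0:=\lceil1+2T/\epsilon\rceil$.

**A random projection.** Let $m=\lceil C\Lambda F^2/\epsilon^2\rceil$, and let $P$ be as in the matrix deviation inequality. Fix $\theta\in\mathcal R$. Let $I$ be the least nonnegative integer with $2^Ir\ge12G/\epsilon$, so that $I\le C\Lambda$.

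Apply the inequality to $S_\rho(\theta)$ for $\rho=2^ir$ and $0\le i\le I$, with $z^2=\log(6(I+1)/\delta')\le C\Lambda$. Take the constant in $m$ large enough. By (A3), with probability at least $1-\delta'/3$, every $v$ in each of these sets satisfies $\|v\|\le\|Pv\|+\epsilon\rho/4$. On this event,

$$
\|u(\theta')-u(\theta)\|\le\|P(u(\theta')-u(\theta))\|+\frac\epsilon2\|\theta'-\theta\|\quad\text{for all }\theta'\in\mathcal R\text{ with }\|\theta'-\theta\|>r.\tag{5}
$$

For distances up to $2^Ir$, this follows by rounding the distance up to the next $\rho$. For larger distances, it follows from $\|u(\theta')-u(\theta)\|\le6G$. Also, $\|Pu(\theta)\|\le6G/\sqrt{\delta'}$ with probability at least $1-\delta'/3$, by Markov's inequality.

Call $\theta\in\mathcal R$ *good* if it satisfies this last bound and (5), and lies at distance greater than $r$ from the boundary of its cube. These conditions are jointly Borel, since (5) is an intersection of closed conditions on $(\theta,P)$. Each $\theta\in\mathcal R$ is good with probability at least $1-\delta'$. By Fubini's theorem, we can fix the grid and $P$ so that the points of $\mathcal R$ that are not good have $\mu$-measure at most $\delta'$.

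**The classes.** Let $\chi=\min\{a,\epsilon r/8\}/(T+\epsilon+\sqrt m)$. The label of a good point $\theta$ consists of the integers

$$
k_i=\lfloor\langle\theta-c,e_i\rangle/\chi\rfloor\quad(i\le q_0),\qquad k_i'=\lfloor(Pu(\theta))_i/\chi\rfloor\quad(i\le m).
$$

Here $c$ and $e_i$ belong to the cube of $\theta$, and $k_i=0$ for $i>q$. The label does not record the cube. Each of its $q_0+m$ entries takes at most $e^{C\Lambda}$ values. The classes are the sets of good points with a common label, which gives (i) and (iv).

For a label $k$, define on each open cube that meets $\mathcal R$

$$
v_k(\theta)=u(\theta)-\sum_{i\le q}\lambda_i\big(\langle\theta-c,e_i\rangle-\chi k_i\big)e_i .
$$

On $\mathcal C_k$ we have $\|v_k-u\|\le(T+\epsilon)\chi\le\min\{a,\epsilon r/8\}$. On the whole cube,

$$
\mathrm dv_k=(\nabla^2L-H_c)+\Big(H_c-\sum_{i\le q}\lambda_ie_ie_i^{\mathsf T}\Big)
$$

has operator norm at most $3\epsilon/4$ and nuclear norm at most $T+\epsilon/2$. This proves (ii). Since cubes are convex, it also proves (iii) for two points in the same cube.

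Now let $\theta,\theta'\in\mathcal C_k$ lie in different cubes. Then $\|\theta-\theta'\|>r$, and the common label gives $\|P(u(\theta')-u(\theta))\|\le\sqrt m\,\chi\le\epsilon r/8$. By (5),

$$
\|v_k(\theta)-v_k(\theta')\|\le\frac{3\epsilon r}8+\frac\epsilon2\|\theta-\theta'\|\le\epsilon\|\theta-\theta'\|.\qquad\square
$$

### A.3 Volume along a fixed sequence of classes

**Lemma A.2.** *For each $j<\tau$, fix a vector $\zeta_j$ and one pair $(\mathcal C^j,v^j)$ given by Lemma A.1. Run (1) with $g_j=v^j(\theta_j)+\sigma\zeta_j$. Let $X$ be the set of $\theta_0$ for which $\theta_j\in\mathcal C^j$ for all $j<\tau$. Then $\Phi:\theta_0\mapsto\theta_\tau$ is $C^1$ near $X$ and injective on $X$. Moreover, $|\det\mathrm d\Phi|\ge e^{-(4\kappa T+1)\tau}$ on $X$.*

*Proof.* The map $\Phi$ is a composition of $C^1$ maps on an open set containing $X$. Put $\bar\beta=1-\gamma/2$. Since $\beta\le\bar\beta^2$, we have $\sum_{l\ge0}(\beta/\bar\beta)^l\le2/\gamma$.

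**Injectivity.** For two runs started in $X$, let $d_j=\|\theta_j-\theta_j'\|$. Suppose that $d_{i+1}\ge\bar\beta d_i$ for all $i<j$. By (3) and Lemma A.1(iii),

$$
d_{j+1}\ge d_j-\eta\epsilon\sum_{i\le j}\beta^{j-i}d_i\ge d_j\Big(1-\frac{2\eta\epsilon}\gamma\Big)=\bar\beta d_j .
$$

By induction, $d_\tau\ge\bar\beta^\tau d_0$.

**Determinant.** Let $J_j=\partial\theta_j/\partial\theta_0$. As long as $J_j$ is invertible, $J_{j+1}=(I-E_j)J_j$, where

$$
E_j=\sum_{i\le j}\frac{\partial\Psi_j}{\partial g_i}\;\mathrm dv^i(\theta_i)\;J_iJ_j^{-1}.
$$

Suppose that $\|E_i\|_{\rm op}\le\gamma/2$ for all $i<j$. Then $J_j$ is invertible, and $J_iJ_j^{-1}=(I-E_i)^{-1}\cdots(I-E_{j-1})^{-1}$ has operator norm at most $\bar\beta^{-(j-i)}$. Hence

$$
\|E_j\|_{\rm op}\le\frac{2\eta\epsilon}\gamma=\frac\gamma2,\qquad\|E_j\|_*\le\frac{2\eta(T+\epsilon)}\gamma,
$$

which closes the induction. Finally,

$$
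-\log|\det(I-E_j)|\le\sum_{l\ge1}\frac{|\operatorname{Tr}E_j^l|}l\le2\|E_j\|_*\le4\kappa T+1.\qquad\square
$$

### A.4 The reference measure

Let $\pi$ be the density of $\theta_0$. Let $\mathcal G'$ be the sum of $\mathcal G$ and the closed ball of radius $a$. For $\zeta=(\zeta_j)_{j<\tau}$, define the set of possible displacements and its envelope:

$$
\mathcal K_\zeta=\Big\{-\sum_{j<\tau}\Psi_j(u_0+\sigma\zeta_0,\dots,u_j+\sigma\zeta_j):u_0,\dots,u_{\tau-1}\in\mathcal G'\Big\},\qquad\bar\pi_\zeta(y)=\sup_{v\in\mathcal K_\zeta}\pi(y-v).
$$

The envelope is a supremum of continuous functions of $(y,\zeta)$, so it is measurable. It does not depend on the losses.

**Lemma A.3.** *For every $\zeta$, we have $1\le\int\bar\pi_\zeta\le\exp\big(2\tau(\kappa G/\sigma_0+1)\big)$.*

*Proof.* The lower bound holds because $\bar\pi_\zeta$ dominates a translate of $\pi$. For the upper bound, view $\Psi_j$ as a function of $u=(u_i)_{i\le j}$. By (3) and the Cauchy–Schwarz inequality,

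$$
\|\Psi_j(u)-\Psi_j(u')\|^2\le\frac{\eta^2}\gamma\sum_{i\le j}\beta^{j-i}\|u_i-u_i'\|^2 .
$$

Compare $\langle Z,\Psi_j(u)\rangle$ with the process $\eta\gamma^{-1/2}\sum_i\beta^{(j-i)/2}\langle Z_i,u_i\rangle$, where the $Z_i$ are independent copies of $Z$. By Sudakov–Fernique, the set of values of $\Psi_j$ has width at most $2\eta\gamma^{-3/2}w(\mathcal G')\le2\kappa(G+a\sqrt p)$. Summing over $j$ gives $w(\mathcal K_\zeta)\le2\tau(\kappa G+\sigma_0)$. By Vitale's inequality,

$$
\int\bar\pi_\zeta=\mathbb E\exp\sup_{v\in\mathcal K_\zeta}\Big(\frac{\langle Z,v\rangle}{\sigma_0}-\frac{\|v\|^2}{2\sigma_0^2}\Big)\le e^{w(\mathcal K_\zeta)/\sigma_0}.\qquad\square
$$

We define $\pi_\tau$ as the probability measure with density proportional to $\mathbb E_\zeta\bar\pi_\zeta$.

### A.5 Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1.* Fix the losses. For each $j<\tau$, apply Lemma A.1 to $L_j$ and $\mathcal R_j$, with $\mu$ the law of $\theta_j$. Let $K$ bound the number of classes at every step. Define $\tilde u_j$ to be the corresponding map $v_k$ on each class, and $\nabla L_j$ elsewhere. Let $\tilde{\mathbb P}$ denote the run in which $g_j=\tilde u_j(\theta_j)+\sigma\zeta_j$.

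**The two runs are close.** Given the past, $g_j$ is Gaussian with covariance $\sigma^2I$ in both runs, and the two means differ by at most $a$. The Kullback–Leibler divergence between the laws of $(\theta_0,g_0,\dots,g_{\tau-1})$ is therefore at most $\tau a^2/(2\sigma^2)\le\delta^2/2$. By Pinsker's inequality, their total variation distance is at most $\delta/2$. The iterates are the same functions of these variables in both runs.

Let $\mathcal E$ be the event that $\theta_\tau\in A$ and that each $\theta_j$, $j<\tau$, belongs to a class of step $j$. By Lemma A.1(i),

$$
\mathbb P(\Omega,\ \theta_\tau\in A)\le\mathbb P(\mathcal E)+\tau\delta'\le\tilde{\mathbb P}(\mathcal E)+\delta .
$$

**Change of variables.** In the modified run, fix $\zeta$ and a sequence of classes, and let $X$ and $\Phi$ be as in Lemma A.2. For $\theta_0\in X$, every $\tilde u_j(\theta_j)$ lies in $\mathcal G'$. Hence $\Phi(\theta_0)-\theta_0\in\mathcal K_\zeta$ and $\pi(\theta_0)\le\bar\pi_\zeta(\Phi(\theta_0))$. Since $\Phi$ is injective on $X$, the area formula gives

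$$
\int_{X\cap\Phi^{-1}(A)}\pi\le e^{(4\kappa T+1)\tau}\int_{X\cap\Phi^{-1}(A)}(\bar\pi_\zeta\circ\Phi)\,|\det\mathrm d\Phi|\le e^{(4\kappa T+1)\tau}\int_A\bar\pi_\zeta .
$$

Sum over the at most $K^\tau$ sequences of classes and average over $\zeta$. By Lemma A.3,

$$
\tilde{\mathbb P}(\mathcal E)\le\exp\Big(\tau\Big[\log K+4\kappa T+3+\frac{2\kappa G}{\sigma_0}\Big]\Big)\pi_\tau(A).
$$

Lemma A.1(iv) with $\epsilon=1/(4\kappa)$ completes the proof. $\square$

*Proof of Theorem 2.2.* Write $x$ for the training set. Let $A(x)$ be a jointly measurable set of weights such that $\mathbb P_x(\theta\in A(x))\le2e^{-2\Gamma\tau}$ for every fixed $\theta$. Apply Theorem 2.1 conditionally on the data and the batches. Since $\pi_\tau$ does not depend on them, Fubini's theorem gives

$$
\mathbb P(\Omega,\ \theta_\tau\in A(x))\le2e^{-\Gamma\tau}+\delta\le2\delta,\tag{6}
$$

where we used $\Gamma\ge\Lambda^2\ge\log(2/\delta)$.

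(a) For fixed $\theta$, the $q_\nu$ are independent, and $\mathbb E_xq_\nu\le e^{-h}$ by (2). By Markov's inequality, each sample is recoverable with probability at most $e^{-h/2}/n$. At least $k$ samples are recoverable with probability at most $\binom nk(e^{-h/2}/n)^k\le e^{-kh/2}$. So (6) applies to the set of weights from which more than $4\Gamma\tau/h$ samples are recoverable. Splitting the sum in $f_{\rm mem}\le\sum_\nu q_\nu$ into recoverable and other samples gives the second bound.

(b) For fixed $\theta\in\mathcal V$, the gap exceeds $2v\sqrt{\Gamma\tau/n}$ with probability at most $2e^{-2\Gamma\tau}$, by the sub-Gaussian tail bound. Apply (6). $\square$

### A.6 Checking the assumptions

**Adam.** In each coordinate, $\Psi_j=\eta_0\hat m/(\sqrt{\hat v}+\epsilon_0)$, with $\hat m=\sum_ia_ig_i$ and $\hat v=\sum_ib_ig_i^2$. The bias-corrected weights satisfy $0\le a_i\le\beta_1^{j-i}$ and $(1-\beta_2)\beta_2^{j-i}\le b_i\le\beta_2^{j-i}$. If $\beta_1^2<\beta_2$, the Cauchy–Schwarz inequality gives $|\hat m|\le c\sqrt{\hat v}$, where $c^{-2}=(1-\beta_2)(1-\beta_1^2/\beta_2)$. Since $|\partial\sqrt{\hat v}/\partial g_i|\le\sqrt{b_i}$,

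$$
|\partial\Psi_j/\partial g_i|\le(1+c)\,\frac{\eta_0}{\epsilon_0}\,\beta_2^{(j-i)/2}.
$$

The term containing $\partial\sqrt{\hat v}/\partial g_i$ tends to zero at the origin, so $\Psi_j$ is $C^1$. This proves (3).

**A pointwise criterion for (A3).** The following condition is a version of the gradient sensitivity used in [13].

**Proposition A.4.** *Let $u=\nabla L$, and suppose that (A1) holds on $\mathcal R$. Suppose also that $\mathbb P(\|u(\theta+sZ)-u(\theta)\|\le F_0s)\ge3/4$ for all $\theta\in\mathcal R$ and $0<s\le3G/F_0$. Then (A3) holds with $F=CF_0\log(2p)$.*

*Proof.* Let $\theta^1,\dots,\theta^k\in\mathcal R$, with $k\ge2$, lie within distance $\rho$ of $\theta$ and have gradients pairwise more than $2r$ apart. Then $r<3G$. Put $s=r/F_0$. The sets $A_i=\{y:\|u(y)-u(\theta^i)\|\le r\}$ are disjoint. The Cauchy–Schwarz inequality, applied to the Gaussian likelihood ratio, gives

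$$
\tfrac9{16}\le\mathbb P(\theta^i+sZ\in A_i)^2\le e^{\rho^2/s^2}\,\mathbb P(\theta+sZ\in A_i).
$$

Summing over $i$ gives $k\le\frac{16}9\exp(F_0^2\rho^2/r^2)$. For $r=3F_0\rho$ the right side is less than $2$, so $S_\rho(\theta)$ has diameter at most $6F_0\rho$. Dudley's entropy bound [23], truncated at $r_0=F_0\rho/\sqrt p$, yields

$$
w(S_\rho(\theta))\le Cr_0\sqrt p+C\int_{r_0}^{6F_0\rho}(1+F_0\rho/r)\,\mathrm dr\le CF_0\rho\log(2p).\qquad\square
$$

## B Proofs for deep networks

### B.1 Derivatives of the network

For a direction $V=(V_l)_l$ in parameter space, write $[V]=\max_l\|V_l\|_{\rm op}$, so that $[V]\le\|V\|$. The letter $b$ denotes a quantity of the form $(2R)^{C_D}$, which may change from line to line. Let

$$
\mathcal R=\{\theta:\|\psi(\Theta_l)\|_{\rm op}\le R\text{ for all }l\}.
$$

This set is convex, since each constraint is either a ball or vacuous.

The derivatives of $\psi$ of orders $k=1,2,3$ are bounded by $k!$ in operator norm. For the identity this is clear. For the normalization, let $Y$ be the symmetric dilation of $\Theta/R_0$. Then $\psi(\Theta)/R_0$ is a block of

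$$
Y(I+Y^2)^{-1/2}=\frac2\pi\int_0^\infty\operatorname{Re}\big(Y-i\sqrt{1+s^2}\big)^{-1}\mathrm ds .
$$

The $k$-th derivative of the resolvent has norm at most $k!\,(1+s^2)^{-(k+1)/2}$. Integrating in $s$ and using $R_0\ge1$ gives the claim.

Fix one example whose inputs have norm at most $R$. For a node $z$, let $\dot z$ be its derivative at $\theta$ in the direction $V$. Primes denote the same quantities at $\theta'$. Define

$$
\mathcal M_\theta(V)=[V]+\max_z\|\dot z\|_\infty ,
$$

where $\|\cdot\|_\infty$ is the largest absolute entry. This quantity involves only the base point $\theta$.

**Lemma B.1.** *For $\theta,\theta'\in\mathcal R$ and every node $z$,*

$$
|z|\le b,\qquad|\dot z|\le b\,[V],\qquad|\dot z'-\dot z|\le b\,[\theta'-\theta]\,\mathcal M_\theta(V).
$$

*Moreover, $\mathbb E\,\mathcal M_\theta(Z)^2\le bW\Lambda$.*

*Proof.* A matrix $B$, applied at each position with the factor $c=\sqrt{W_{\rm out}/W_{\rm in}}$, satisfies $|cBy|\le\|B\|_{\rm op}|y|$. The first two bounds follow by induction along the graph. Integrating the second along a segment gives $|z'-z|\le b[\theta'-\theta]$.

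We prove the third bound by induction as well. It is trivial for inputs.

- For a linear layer, $\dot z=c\,\mathrm d\psi(\Theta_l)(V_l)\,y+c\,\psi(\Theta_l)\,\dot y$. Changing the four factors one at a time gives $|\dot z'-\dot z|\le b[\theta'-\theta][V]+R\,|\dot y'-\dot y|$.
- For a fixed operation with arguments $y$, the bounds on its first two derivatives give $|\dot z'-\dot z|\le b\,|\dot y'-\dot y|+b\,|y'-y|\,|\dot y|$.
- For an activation, entrywise,
$$
\dot z'-\dot z=\phi'(y')(\dot y'-\dot y)+\big(\phi'(y')-\phi'(y)\big)\dot y .
$$
Hence $|\dot z'-\dot z|\le D\,|\dot y'-\dot y|+D\,|y'-y|\,\|\dot y\|_\infty$.

In each case the bound propagates.

For the last claim, note that $\|\dot z\|_\infty\le\sqrt W|\dot z|\le b\sqrt W\|V\|$. When $V=Z$, each of the $U$ entries is therefore a centered Gaussian variable of variance at most $b^2W$. Their largest square has expectation at most $Cb^2W\log(2U)$. A standard Gaussian matrix with at most $W$ rows and columns has mean squared operator norm at most $4W+1$ [23]. Thus $\mathbb E[Z]^2\le5DW$. $\square$

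### B.2 Proof of Theorem 3.1

If the inputs of batch $j$ have norm at most $R$, set $\mathcal R_j=\mathcal R$. Otherwise set $\mathcal R_j=\emptyset$. We check regularity by applying Lemma B.1 to the last node $\ell$. With the convex set $\mathcal G$ chosen below, each of (A1)–(A4) is preserved by averaging over the batch. It is therefore enough to treat one example.

**(A1).** The gradient belongs to $\mathcal G=\{u:\langle u,V\rangle\le b[V]\text{ for all }V\}$. The width of this set is at most $b\,\mathbb E[Z]$. So we may take $G=b\sqrt W$, and then $G/\sigma_0=bW$.

**(A2).** Let $H=\nabla^2\ell(\theta)$. Differentiating the third bound of Lemma B.1 gives $|\langle V',HV\rangle|\le b[V']\mathcal M_\theta(V)$ in the interior of $\mathcal R$, and on its boundary by continuity. Choose a symmetric orthogonal matrix $O$ with $\|H\|_*=\operatorname{Tr}(OH)$. Since $OZ$ is standard Gaussian,

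$$
\|H\|_*=\mathbb E\langle OZ,HZ\rangle\le b\,\big(\mathbb E[Z]^2\big)^{1/2}\big(\mathbb E\,\mathcal M_\theta(Z)^2\big)^{1/2}.
$$

So we may take $T=bW\Lambda$.

**(A3).** For all $\theta'\in\mathcal R$ within distance $\rho$ of $\theta$, we have $\langle Z,\nabla\ell(\theta')-\nabla\ell(\theta)\rangle\le b\rho\,\mathcal M_\theta(Z)$. The right side does not depend on $\theta'$. So we may take $F^2=bW\Lambda$.

**(A4).** Within distance one of $\mathcal R$, the layers have operator norm at most $R+1$. Measured in $|\cdot|$, the first three derivatives of an activation are at most $DW$. By the chain rule, the third derivative of $\ell$ is at most $bW^{C_D}$. Passing to the nuclear norm costs a factor $p\le DW^2$. So $\log M\le C_D(\Lambda+\log2R)$.

The logarithmic parameter of Theorem 2.1 can thus be taken to be $C_D(\Lambda+\log2R)$. Substituting $G$, $T$ and $F$ gives the stated $\Gamma$. The bound on $\tau_{\rm mem}$ is (4). $\square$

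### B.3 Proof of Theorem 3.2

Arrange each sample as $d/W$ positions with $W$ channels. There are $nd/W\le W$ pairs $(\nu,s)$ of a label and a position, so we can assign them distinct basis vectors $e_{\nu,s}$ of $\mathbb R^W$. The embedding of label $\nu$ equals $\sqrt W\,e_{\nu,s}$ at position $s$, and has norm one.

The network applies one linear layer $\Theta\in\mathbb R^{W\times W}$ to this embedding, with $\psi$ the identity. It returns the result $m^\nu\in\mathbb R^d$ as its prediction of the clean sample. The corresponding score is $-(x-e^{-t}m^\nu)/\Delta_t$, whose reverse process ends at $m^\nu$.

The vector $m=(m^\nu)_\nu\in\mathbb R^{nd}$ consists of $nd$ distinct entries of $\sqrt W\,\Theta$, so it starts as a standard Gaussian vector. Writing $x=(x^\nu)_\nu$, the full-batch loss is $\|m-x\|^2/(nd)$. With $\lambda=2\eta W/(nd)\le1$, gradient descent reads

$$
m_{j+1}-x=(1-\lambda)(m_j-x)-\eta\sigma\sqrt W\,\zeta_j,
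$$

where $\zeta_j$ is restricted to these entries. At the stated step, $\lambda\tau\ge2$. The entries of $m_\tau-x$ are therefore independent centered Gaussian variables with variance at most

$$
2e^{-4}+\frac{\eta^2\sigma^2W}\lambda\le2e^{-4}+\frac1{64}<\frac1{18}.
$$

Since $n\le W\le d$, the $\chi^2$ tail bound and a union bound give $\|m^\nu_\tau-x^\nu\|\le\frac14\sqrt d$ for all $\nu$, with probability tending to one. A generator that draws its label uniformly then has $q_\nu\ge1/n$ for every $\nu$. For $h=d/15$ and large $W$, all samples are recoverable.

It remains to check $\Omega$. At each step, $\Theta$ has independent centered Gaussian entries of variance at most $2/W$. Hence $\|\Theta\|_{\rm op}\le3\sqrt2<5$, except with probability $e^{-W/2}$, and there are at most $W^2+1$ steps. The targets have at most $W$ positions in total. Each position has root mean square at most $2$, except with probability $e^{-W/2}$. So $\Omega$ holds with $R=5$, with probability tending to one. $\square$
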